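# The Task Complexity of Approximate State Abstraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lifelong agent builds its state abstraction from tasks it has solved and then uses it on tasks it has not seen. Suppose some abstraction with $k$ abstract states keeps optimal action values within $\varepsilon$ on every task. I ask how many solved tasks are needed, whatever the number of ground states, to find an abstraction that keeps them within $C\varepsilon$ on the next task. For exact abstractions, order $k$ tasks suffice. For approximate abstractions, the answer is governed by the girth problem of extremal graph theory.

If the learned abstraction must also have $k$ states and $k$ is large, no number of tasks suffices when $C<3$. At $C=3,5,7$ the number needed is $k^2$, $k^{3/2}$, $k^{4/3}$, up to a logarithmic factor. At $C=2r+1$ it is $\tilde O(k^{1+1/r})$, which is optimal under Erdős's girth conjecture. If any size independent of the ground state space is allowed, the number is proportional to the maximum number of edges on $k$ vertices with no cycle of length at most $C$. The same results hold when success is measured by value loss.

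## 1 Introduction

Picture a courier in her first month in a new city. She cannot keep a separate plan for every address, so she thinks in neighborhoods. Twenty of them would serve for every job she will ever get, but nobody has told her where they begin and end. An address on the edge of the market behaves like the market on most days, and on most days it also behaves like the harbor next door. She learns where it belongs only when a job treats the two very differently. She has few neighborhoods to remember, but she may have many borders to learn.

Abel [1] studies this problem for reinforcement learning (RL). Chapter 3 of that work shows that states with similar optimal action values can be merged at little cost in value. Chapter 4 moves to a distribution of tasks and estimates, for each pair of states, how often the two are similar. The value guarantee of Chapter 3, however, requires all merged pairs to be similar on the same task. This raises the question studied here:

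> *If a small approximate abstraction works for every task, how many tasks must an agent solve before it can find one that works for the next?*

One might expect about one task per abstract state. I show that the agent pays for borders. Accepting a larger error lets it ignore any border that can be bypassed by a short detour through other abstract states. The borders that must be learned therefore form a graph without short cycles.

**Contributions.** Section 2 defines the problem, and Section 3 states the main result. Section 4 proves the lower bounds, using two actions and tasks that differ only in reward. Section 5 gives the learning algorithms. Section 6 treats distributions that no small abstraction fits perfectly, and tasks that arrive in arbitrary order.

## 2 Background

### 2.1 State Abstraction

Fix finite sets $\mathcal S$ and $\mathcal A$, a discount $\gamma\in[0,1)$, and a tolerance $\varepsilon>0$. A *task* is a Markov decision process $M$ with these states, actions and discount, and with rewards in $[0,1]$. A *state abstraction* is a map $\phi:\mathcal S\to\mathcal S_\phi$. Its nonempty preimages are its *cells*, and their number is its *size*. Write $[n]=\{1,\dots,n\}$.

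**Definition 1 (Slack).** Each task defines the pseudometric
$$d_M(s,s')=\frac1\varepsilon\max_{a}\,\bigl|Q_M^*(s,a)-Q_M^*(s',a)\bigr|.$$
An abstraction **fits $M$ with slack $C$** if each of its cells has $d_M$-diameter at most $C$.

Slack 1 gives the class $\phi_{Q^*_\varepsilon}$ of [1, 2]. The *value loss* of $\phi$ is that of its best deterministic abstract policy:
$$L_M(\phi)=\min_{\pi:\mathcal S_\phi\to\mathcal A}\ \max_s\ \bigl(V_M^*(s)-V_M^{\pi\circ\phi}(s)\bigr).$$
The following relation between the two is standard.

**Lemma 1.** *If $\phi$ fits $M$ with slack $C$, then $L_M(\phi)\le C\varepsilon/(1-\gamma)$.*

***Proof of Lemma 1.*** In each cell, let $c(a)$ be the midpoint of the range of $Q^*(\cdot,a)$, and let $\pi$ choose an action maximizing $c$. Since $|Q^*(s,a)-c(a)|\le C\varepsilon/2$ throughout the cell, $V^*(s)-Q^*(s,\pi(\phi(s)))\le C\varepsilon$. Hence $\|V^*-V^{\pi\circ\phi}\|_\infty\le C\varepsilon+\gamma\|V^*-V^{\pi\circ\phi}\|_\infty$. ∎

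### 2.2 The Lifelong Problem

Call a distribution $D$ over tasks *$k$-compressible* if a single abstraction of size at most $k$ fits almost every task with slack 1. A *learner* receives $m$ independent tasks from $D$ in full, including their optimal action values. It outputs an abstraction, possibly at random. It *fails* if that abstraction does not fit a fresh task from $D$ with slack $C$.

**Definition 2 (Task Complexity).** The **task complexity** $m_K(k,C,\delta)$ is the least $m$ with the following property. For all finite $\mathcal S$ and $\mathcal A$, some learner with outputs of size at most $K$ fails with probability at most $\delta$ on every $k$-compressible $D$. If there is no such $m$, the task complexity is $\infty$.

The probability is over the training tasks, the learner's coins and the fresh task. An infinite value means that the number of tasks cannot be bounded independently of the ground problem.

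### 2.3 Prior Work

**PAC state abstractions.** The closest work is that of Abel, Arumugam, Lehnert and Littman [3], presented in Chapter 4 of [1]. Its sample bound concerns one pair of states at a time. To see the difference, take $n$ self-looping states in which one action pays 1 and the other pays 0. Let each task swap the payoffs at one random state. Every pair has identical action values with probability $1-2/n$, so for large $n$ the pairwise rule merges everything. The resulting abstraction has value loss $1/(1-\gamma)$ on every task.

**Transitive abstractions.** Walsh, Li and Littman [4] transfer abstractions by intersecting those of the source tasks. If the predicate is exact equality, the intersection changes at most $k-1$ times, so $O(k/\delta)$ tasks suffice. Bucketing the action values makes the approximate predicate transitive [1, Section 4.1]. But even when $k=1$, values that straddle a bucket boundary can split the states anew on every task. Other fixed bucket shapes suffer a similar exponential growth with dimension [5].

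**General bounds.** Occam's razor [6], applied to all $k^{|\mathcal S|}$ abstractions, gives $O(|\mathcal S|\ln k/\delta)$ tasks at slack 1. Once an abstraction is given, regret bounds need not depend on $|\mathcal S|$ [7]. I know of no earlier bound independent of $|\mathcal S|$ for learning a small approximate abstraction in the sense of Definition 2.

**Metric tools.** Several ideas below come from the study of finite metrics. High-girth graphs give the classical bounds for spanners [8] and distance oracles [9], and Lemma 4 adapts the analysis of the greedy spanner. Geometrically distributed radii are due to Linial and Saks [10]. Lemma 3 is a version of the known sparse-partition guarantees [11, 12], and the greedy seeds follow Hochbaum and Shmoys [13]. What is new is that these structures determine how an abstraction generalizes across tasks.

## 3 Main Result

**Definition 3 (Girth Number).** Let $\mathrm{ex}(k,C)$ be the maximum number of edges in a loopless multigraph on $k$ vertices with no cycle of length at most $C$. Two parallel edges form a cycle of length 2, so $\mathrm{ex}(k,C)=\infty$ when $k\ge2$ and $C<2$.

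**Theorem 1 (Main Result).** *Let $k\ge4$, $C\ge1$, $0<\delta\le\frac14$ and $\varepsilon\le\frac1{2C+4}$.*

1. *For every finite $K$, $\ m_K(k,C,\delta)\ge \mathrm{ex}(k,C)/(8\delta)$.*
2. *If $C<3$ and $K\le2^{\lfloor k/2\rfloor/2}$, then $m_K(k,C,\delta)=\infty$.*
3. *If $C\ge 2r+1$ for an integer $r\ge1$, then*
$$m_k(k,C,\delta)\le\lceil\Lambda/\delta\rceil,\qquad \Lambda=k^{1+1/r}\Bigl(1+2\bigl(1-\tfrac1r\bigr)\ln k\Bigr).$$
*If $C\ge2r+2$, a polynomial-time learner achieves this bound.*
4. *If $C\ge2$ and $K\ge(C+2)^{\mathrm{ex}(k,C)}$, then $m_K(k,C,\delta)\le\lceil \mathrm{ex}(k,C)/\delta\rceil$.*

*All four parts remain true if failure is instead defined by $L_M(\phi)>C\varepsilon/(1-\gamma)$.*

To read off rates, I use three classical facts, surveyed in [14]. For fixed $r$ and $C$:

- $\mathrm{ex}(k,2r)=O(k^{1+1/r})$.
- $\mathrm{ex}(k,C)=\Omega(k^{1+1/C})$.
- $\mathrm{ex}(k,2r+1)=\Omega(k^{1+1/r})$ for $r\in\{1,2,3,5\}$. Erdős's girth conjecture asserts this for all $r$.

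The table shows $\delta\cdot m_K$ for large $k$. A tilde hides one factor of $\ln k$.

| Slack | Size $K=k$ | Large finite $K$ |
|---|---|---|
| $1\le C<2$ | $\infty$ | $\infty$ |
| $2\le C<3$ | $\infty$ | $\Theta(k^2)$ |
| $3\le C<4$ | $\Theta(k^2)$ | $\Theta(k^2)$ |
| $4\le C<5$ | $\Omega(k^{3/2})$, $O(k^2)$ | $\Theta(k^{3/2})$ |
| $5\le C<6$ | $\tilde\Theta(k^{3/2})$ | $\Theta(k^{3/2})$ |
| $7\le C<8$ | $\tilde\Theta(k^{4/3})$ | $\Theta(k^{4/3})$ |
| $11\le C<12$ | $\tilde\Theta(k^{6/5})$ | $\Theta(k^{6/5})$ |

For every fixed $C\ge3$, the rate at size $k$ is $k^{1+\Theta(1/C)}$, with no conjecture needed. Thus no constant slack recovers the linear rate of exact abstraction, however small $\varepsilon$ is. Parts 1 and 4 also show that determining the right-hand column for all $C$ is equivalent to the girth problem.

## 4 Analysis: Lower Bounds

Both lower bounds hide many independent facts in the distribution, so that each task reveals only one of them. The next lemma contains the shared argument.

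**Lemma 2.** *Let $C<g\le C+2$. Let $\omega_1,\dots,\omega_N$ be independent random variables with finite ranges, and let $f_t:\mathcal S\to[0,g]$ be determined by $\omega_t$ alone. Assume:*

*(a) For every outcome $\omega$, there is an abstraction of size at most $k$ on whose cells every $f_t$ varies by at most 1.*

*(b) For every $t$ and every fixed abstraction of size at most $K$, with probability at least $\frac12$ some cell contains both a state with $f_t=0$ and a state with $f_t=g$.*

*Then for every learner with output size at most $K$ and $m<N/(8\delta)$, there is a $k$-compressible distribution on which its value loss is at least $g\varepsilon/(1-\gamma)$ with probability greater than $\delta$.*

***Proof of Lemma 2.*** First turn a function $f:\mathcal S\to[0,g]$ into a task $M_f$. There are two actions, and both leave the state unchanged. With $b=\frac1{2(1-\gamma)}$, set
$$Q(s,0)=b+\varepsilon f(s),\qquad Q(s,1)=b+\varepsilon\bigl(g-f(s)\bigr),$$
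$$R(s,a)=Q(s,a)-\gamma\max_{a'}Q(s,a').$$
The rewards satisfy $|R-\frac12|\le g\varepsilon\le\frac12$. The function $Q$ solves the Bellman equation, so $Q^*=Q$ and $d_{M_f}(s,s')=|f(s)-f(s')|$.

Action 0 loses $g\varepsilon$ per step where $f=0$, and action 1 loses $g\varepsilon$ per step where $f=g$. An abstraction that merges two such states therefore has value loss at least $g\varepsilon/(1-\gamma)$.

Let $f_0\equiv0$. The distribution $D_\omega$ draws a label $t$ and returns $M_{f_t}$. Each $t\in[N]$ has probability $4\delta/N$, and $t=0$ has the remaining probability. By (a), $D_\omega$ is $k$-compressible.

Now draw $\omega$ at random. The fresh label is nonzero and absent from the training labels with probability
$$4\delta(1-4\delta/N)^m\ \ge\ 4\delta(1-4\delta m/N)\ >\ 2\delta .$$
Condition on any labels for which this happens, and let $t$ be the fresh one. The learner's output depends only on its coins and on the variables $\omega_{t'}$ with $t'\ne t$, so it is independent of $\omega_t$. By (b), it suffers the stated loss with conditional probability at least $\frac12$. The probability of that loss thus exceeds $\delta$ on average over $\omega$, and hence for some $\omega$. ∎

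Since $g>C$, Lemma 1 shows that this loss is a failure under either definition.

### 4.1 One Task per Border

***Proof of Theorem 1, part 1.*** Let $G$ be a loopless multigraph on $[k]$ with $N$ edges and no cycle of length at most $C$. Put $g=\lfloor C\rfloor+1$. The ground states are $K+1$ copies of each edge. For an edge $e=uv$, the variable $\omega_e$ gives each copy of $e$ an independent uniform *owner* in $\{u,v\}$.

To define $f_e$, first assign to each vertex $x$ the height
$$c(x)=\tfrac12+\min\{g-1,\ \mathrm{dist}_{G-e}(u,x)\}.$$
Then $c(u)=\frac12$. A path from $u$ to $v$ in $G-e$ with fewer than $g-1$ edges would close a forbidden cycle, so $c(v)=g-\frac12$. The endpoints of any other edge have heights differing by at most 1. Set
$$f_e(s)=\begin{cases}\frac12\bigl(c(x)+c(y)\bigr)& s\text{ is a copy of another edge }xy,\\ 0& s\text{ is a copy of }e\text{ owned by }u,\\ g& s\text{ is a copy of }e\text{ owned by }v.\end{cases}$$
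This function depends on $\omega_e$ alone.

At every state, $f_e$ is within $\frac12$ of the height of that state's owner. Grouping states by owner therefore proves (a). For (b), an abstraction of size at most $K$ merges two copies of $e$, and their owners differ with probability $\frac12$.

Apply Lemma 2 with $N=\mathrm{ex}(k,C)$, or with arbitrarily large $N$ when $C<2$. ∎

Each edge is one of the courier's borders. Its states are indistinguishable on all tasks but one, and the lack of a short detour lets that task pull the two sides far apart without disturbing any other border.

### 4.2 Slack Below Three

***Proof of Theorem 1, part 2.*** Let $q=\lfloor k/2\rfloor$ and $g=3$, and let $N$ be arbitrary. Take $\mathcal S=\{0,1\}^q\times[N]$, viewed as $N$ cubes. Let $\omega_t$ be uniform on $[q]$, and set
$$f_t(\sigma,t')=\begin{cases}1+\sigma_{\omega_t}&t'\ne t,\\ 3\sigma_{\omega_t}&t'=t.\end{cases}$$

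For (a), use the abstraction $(\sigma,t')\mapsto(\omega_{t'},\sigma_{\omega_{t'}})$, which has at most $2q\le k$ cells. A cell $(j,b)$ with $j\ne\omega_t$ misses cube $t$, so $f_t$ takes values in $\{1,2\}$ there. On the cell $(\omega_t,0)$ it takes values in $\{0,1\}$, and on $(\omega_t,1)$ in $\{2,3\}$.

For (b), fix an abstraction of size at most $K$ and restrict it to cube $t$. Let $J$ be the set of coordinates that are constant on every restricted cell. Different settings of these coordinates lie in different cells, so $2^{|J|}\le K$ and $|J|\le q/2$. With probability at least $\frac12$ we have $\omega_t\notin J$, and then some cell contains both values 0 and 3.

Since $N$ is arbitrary, Lemma 2 completes the proof. ∎

## 5 Analysis: Learning Algorithms

Throughout this section, fix an abstraction $\phi^*$ of size at most $k$ that fits almost every task with slack 1. Call its cells $P_1,P_2,\dots$ the *true cells*. They appear only in the analysis. By Lemma 1, the upper bounds below also hold for value loss.

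### 5.1 Abstractions of Size $k$

A learned abstraction may take $|\mathcal S|\log_2 k$ bits to describe. To certify it on a new task, though, it is enough to know which true cells each learned cell touches. The following algorithm makes that description short without knowing the true cells.

**Algorithm 1.** The input is tasks $M_1,\dots,M_m$, an integer $r\ge1$, and $\alpha\in\{1,2\}$. Let $\hat d=\max_t d_{M_t}$ and $p=k^{-1/r}$.

1. Partition $\mathcal S$ into at most $k$ nonempty *seeds* $Z_1,Z_2,\dots$, each of $\hat d$-diameter at most $\alpha$.
2. Draw independent radii $\lambda_i\in\{0,\dots,r-1\}$ with $\mathbb P(\lambda_i\ge j)=p^j$ for $0\le j\le r-1$.
3. Let $W_i=\{s:\hat d(s,Z_i)\le\lambda_i\}$, and return $\hat\phi(s)=\min\{i:s\in W_i\}$.

For $\alpha=1$, the true cells show that seeds exist, and exhaustive search finds some. For $\alpha=2$, greedily choose a maximal set of *centers* at pairwise distance greater than 1, and assign each state to a center within distance 1. Each true cell holds at most one center, so there are at most $k$ seeds. This version runs in polynomial time.

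**Lemma 3.** *Fix the training tasks and the seeds. A set $P$ of $\hat d$-diameter at most 1 meets at most $2k^{1/r}$ cells of $\hat\phi$ in expectation.*

***Proof of Lemma 3.*** Let $j_i=\lceil\hat d(P,Z_i)\rceil$, where the distance between sets is the minimum over pairs. The set $W_i$ meets $P$ exactly when $\lambda_i\ge j_i$, and it contains $P$ when $\lambda_i\ge j_i+1$.

The indices with $j_i\ge r-1$ contribute at most $kp^{r-1}=k^{1/r}$ to the expectation.

Let $I$ be the set of remaining indices. For $i\in I$, let $E_i$ be the event that no earlier $i'\in I$ has $\lambda_{i'}\ge j_{i'}+1$. Cell $i$ can meet $P$ only if $E_i$ holds and $\lambda_i\ge j_i$. Since $E_i$ is independent of $\lambda_i$ and $j_i+1\le r-1$,
$$\sum_{i\in I}\mathbb P(E_i,\ \lambda_i\ge j_i)=\frac1p\sum_{i\in I}\mathbb P(E_i,\ \lambda_i\ge j_i+1).$$
The events on the right are disjoint, so this is at most $1/p=k^{1/r}$. ∎

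***Proof of Theorem 1, part 3.*** I show that Algorithm 1 fails with probability at most $\Lambda/m$ whenever $C\ge2r+\alpha$.

For $B\subseteq[k]\times[k]$, let $U_i(B)$ be the union of the true cells $P_x$ with $(x,i)\in B$. Say that a task $M$ *respects* $B$ if every $U_i(B)$ has $d_M$-diameter at most $C$. Let $q(B)$ be the probability that a task from $D$ does not respect $B$. Define the *overlap graph*
$$\hat B=\{(x,i):P_x\cap\hat\phi^{-1}(i)\ne\emptyset\}.$$
It has three properties.

- Cell $i$ of $\hat\phi$ lies inside $U_i(\hat B)$. Hence the failure probability is at most $\mathbb E\,q(\hat B)$.
- Every training task respects $\hat B$. Each state of $U_i(\hat B)$ is within $\hat d$-distance 1 of $W_i$, and so within distance $r$ of $Z_i$. The diameter of $U_i(\hat B)$ is thus at most $2r+\alpha$.
- By Lemma 3, $\mathbb E|\hat B|\le2k^{1+1/r}$.

Put $\theta=k^{1/r-1}$ and $w(B)=\theta^{|B|}/(1+\theta)^{k^2}$. These weights sum to 1 and satisfy
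$$\ln\frac1{w(B)}\le|B|\bigl(1-\tfrac1r\bigr)\ln k+k^{1+1/r}.$$
A fixed $B$ is respected by all $m$ training tasks with probability at most $e^{-mq(B)}$. The second property therefore gives
$$\mathbb E\bigl[w(\hat B)\,e^{mq(\hat B)}\bigr]\le\sum_B w(B)\,e^{mq(B)}e^{-mq(B)}=1 .$$
By Jensen's inequality and the third property,
$$m\,\mathbb E\,q(\hat B)\le\mathbb E\ln\frac1{w(\hat B)}\le\Lambda .$$
Taking $\alpha=1$ and $\alpha=2$ gives the two claims. ∎

### 5.2 Larger Abstractions

If size is not a concern, a form of bucketing meets the lower bound at every slack. The analysis rests on the following observation.

**Lemma 4.** *Let $b\ge1$ and $\beta\ge0$. For $t\in[n]$, let $(s_t,s'_t)$ be a pair of states, and let $d_t$ be a pseudometric under which every true cell has diameter at most 1. Suppose*
$$d_t(s_t,s_t')>b\qquad\text{and}\qquad d_t(s_u,s_u')\le\beta\ \text{ for all }u>t.$$
*Then $n\le\mathrm{ex}\bigl(k,\frac{b+\beta}{1+\beta}\bigr)$.*

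***Proof of Lemma 4.*** For each $t$, join the true cells of $s_t$ and $s_t'$ by an edge. The two cells are distinct because $b\ge1$.

Consider a cycle of length $\ell$, and let $t$ be its smallest index. Going around the rest of the cycle leads from $s_t$ to $s'_t$ by $\ell$ moves inside true cells and $\ell-1$ moves across later pairs. The triangle inequality for $d_t$ gives $b<\ell+(\ell-1)\beta$. Hence $\ell>(b+\beta)/(1+\beta)$. ∎

***Proof of Theorem 1, part 4.*** Let $g=\lfloor C\rfloor+1$. Start with a single cell and process the tasks in order. Whenever the current abstraction does not fit a task with slack $C$, choose states $s,s'$ in a common cell and an action $a$ with $Q^*(s,a)-Q^*(s',a)>C\varepsilon$. Define
$$h(x)=\left\lceil\frac{Q^*(x,a)-Q^*(s',a)}{\varepsilon}\right\rceil,\quad\text{clipped to }[0,g],$$
and split every cell according to the value of $h$.

We have $h(s')=0$ and $h(s)=g>C$. Numbers that differ by at most 1 have ceilings that differ by at most 1, so $h$ varies by at most 1 on each true cell. Every pair chosen later shares a cell after this split, so its two states have equal $h$.

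Apply Lemma 4 to the pseudometrics $|h(x)-h(y)|$ with $b=C$ and $\beta=0$. There are at most $\mathrm{ex}(k,C)$ updates. Each multiplies the size by at most $g+1\le C+2$, so the size never exceeds $K$.

Finally, choose $t\in[m]$ uniformly and return the abstraction held just before task $t$. Since task $t$ is independent of that abstraction, the failure probability is
$$\frac1m\sum_{t=1}^m\mathbb P(\text{task }t\text{ causes an update})\le\frac{\mathrm{ex}(k,C)}m .\qquad∎$$

## 6 Extensions

### 6.1 Arbitrary Task Distributions

In practice, even the best small abstraction may fail on some tasks. The natural learner then returns an abstraction $\hat\phi$ of size at most $k$ that fits as many training tasks as possible with slack 1. This learner attains the exponents of Theorem 1 for all $r$ at once.

The proof uses a theorem of Parter [15]: for every integer $r\ge2$, every unweighted graph on $n$ vertices has a spanning subgraph with $O(r^2n^{1+1/r})$ edges in which distances between nonadjacent vertices grow by a factor of at most $r$. For $r=1$, the graph itself serves.

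**Theorem 2.** *Let $D$ be any task distribution, and let $k\ge2$. Suppose some $\phi^*$ of size at most $k$ fits a task with slack 1 with probability at least $1-\delta_0$. Then for every integer $r\ge1$, the probability that $\hat\phi$ does not fit a fresh task with slack $2r+1$ is at most*
$$4\delta_0+O\!\left(\frac{r^2k^{1+1/r}\ln k}{m}\right).$$

***Proof of Theorem 2.*** View the overlap graph $\hat B$ of $\phi^*$ and $\hat\phi$ as a bipartite graph on $2k$ vertices, and let $\hat H$ be the subgraph given by Parter's theorem. It belongs to a fixed family of at most $e^{\Lambda'}$ graphs, where $\Lambda'=O(r^2k^{1+1/r}\ln k)$.

For a task $M$ and a cell $P_x$ of $\phi^*$, let $c_x\in\mathbb R^{\mathcal A}$ be the coordinatewise midpoint of the range of $Q_M^*/\varepsilon$ over $P_x$. If $\phi^*$ fits $M$ with slack 1, then $\|Q_M^*(s,\cdot)/\varepsilon-c_x\|_\infty\le\frac12$ for all $s\in P_x$. Say that $M$ *obeys* a graph $H$ if $\phi^*$ fits $M$ with slack 1 and $\|c_x-c_y\|_\infty\le2$ whenever cells $x$ and $y$ have a common neighbor in $H$.

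Suppose $M$ obeys $\hat H$, and let $s\in P_x$ and $s'\in P_y$ share a cell of $\hat\phi$. Then $x$ and $y$ are equal or at distance 2 in $\hat B$, so they are at distance at most $2r$ in $\hat H$. Hence $\|c_x-c_y\|_\infty\le2r$ and $d_M(s,s')\le2r+1$. It therefore suffices to bound $\mathbb E\,q(\hat H)$, where $q(H)$ is the probability of not obeying $H$.

Let $N(H)$ count the training tasks that do not obey $H$. A task that both $\phi^*$ and $\hat\phi$ fit with slack 1 obeys $\hat H$, since the relevant midpoints are within $\frac12+1+\frac12$. Moreover, $\hat\phi$ misses no more training tasks than $\phi^*$ does. Thus $\mathbb E\,N(\hat H)\le2m\delta_0$.

For fixed $H$,
$$\mathbb E\,e^{-N(H)}=\bigl(1-(1-e^{-1})q(H)\bigr)^m\le e^{-mq(H)/2}.$$
Summing over the family gives $\mathbb E\exp\bigl(mq(\hat H)/2-N(\hat H)\bigr)\le e^{\Lambda'}$. Jensen's inequality now yields $\mathbb E\,q(\hat H)\le4\delta_0+2\Lambda'/m$. ∎

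### 6.2 Tasks in Arbitrary Order

The rate $k^{1+O(1/C)}$ does not require a task distribution.

**Theorem 3.** *Let $C\ge6$, and suppose one abstraction of size at most $k$ fits every task in a sequence with slack 1. There is a deterministic polynomial-time learner that announces an abstraction of size at most $k$ before each task and fails on at most $\mathrm{ex}\bigl(k,\frac{C+2}4\bigr)$ tasks.*

***Proof of Theorem 3.*** Let $\hat d$ be the maximum of $d_M$ over the tasks failed so far, starting from $\hat d=0$. Announce the greedy seeds of Section 5.1 for $\hat d$. If they fail on $M$, some state $s$ and its center $z$ satisfy $d_M(s,z)>C/2$. Record this pair. Every pair recorded later is within distance 1 under a pseudometric $\hat d\ge d_M$. Apply Lemma 4 with $b=C/2$ and $\beta=1$. ∎

## 7 Conclusion

The desiderata of [1] ask that an abstraction be easy to learn, make decisions efficient, and preserve value. For approximate $Q^*$ abstractions in lifelong RL, these correspond to the number of tasks, the size, and the slack. Theorem 1 quantifies the trade among them. A small abstraction can be learned independently of the ground state space exactly when the agent accepts at least three times the original tolerance. Beyond that point, the cost in tasks follows the density of graphs without short cycles.

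Several questions remain open. At size $k$, my upper and lower exponents differ for $2r\le C<2r+1$ with $r\ge2$. For $2r+1\le C<2r+2$ they agree, conditionally on the girth conjecture unless $r\in\{1,2,3,5\}$, and a factor of $\ln k$ remains when $r\ge2$. The polynomial-time learner uses one more unit of slack than exhaustive search, and I do not know whether it must. Finally, I have counted solved tasks. Counting the environment steps needed to learn the same abstraction is a natural next problem.
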